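\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Finite-Sample Multi-Objective Sequential Prediction\\ under Stationarity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-objective sequential prediction, a player minimizes one average loss while keeping others below given thresholds. On arbitrary sequences it is impossible to compete with the strategies that meet the thresholds in hindsight. Uziel and El-Yaniv studied stationary ergodic processes asymptotically and asked which conditions permit finite-sample bounds. We show that stationarity is enough. We turn any single-objective algorithm into a multi-objective one whose additional average loss, on every stationary process, exceeds $\epsilon$ on only $O(\epsilon^{-1}\log(1/\epsilon))$ dyadic ranges of horizons. This count is optimal. We also determine exactly which rates a stationary process can force: a nonincreasing rate $\rho_j$ at horizons of order $2^j$ can be forced if and only if $\sum_j\rho_j/\log(1/\rho_j)$ converges. In particular, the critical order of the cumulative regret is $N/\log N$.
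\end{abstract}

\section{Introduction}

For a single loss function, sequential prediction offers two kinds of guarantee. Aggregation algorithms have explicit regret bounds on every sequence \cite{CL}, and these bounds lead to strategies that are asymptotically optimal on every stationary ergodic process \cite{Algoet}. Many problems, such as investing under a risk limit, Neyman--Pearson classification and spending a budget, also require other average losses to stay below thresholds. The first kind of guarantee then disappears. Mannor, Tsitsiklis and Yu \cite{MTY} showed that on arbitrary sequences no player can both respect a long-term constraint and compete with the best fixed decision that respects it in hindsight.

Known finite-sample bounds avoid this obstacle in one of two ways. The first is to restrict the process. The data may be i.i.d.\ \cite{MYJ,YNW,YLL}, or, in resource allocation, periodic or mixing at a quantified rate \cite{BLM}. The second is to restrict the comparator. It may have to be feasible on short windows \cite{Neely,Liak}, or to spend its budget almost according to a schedule \cite{Brav1,Brav2}. Uziel and El-Yaniv \cite{UE} considered general stationary ergodic processes and made neither restriction. Their results are asymptotic, and they left open the problem of finding conditions for finite-sample bounds. A mixing condition looks unavoidable, since ergodic averages can converge arbitrarily slowly.

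In this paper we show that no condition beyond stationarity is needed. We take any algorithm for a single loss and build from it a strategy for the constrained problem. The new strategy inherits the regret bound of the old one, now against all comparators that are feasible in hindsight, up to an excess term. Call the horizons between $2^j$ and $2^{j+1}$ the $j$th \emph{scale}. For every stationary process, with probability $1-\delta$, the average excess is larger than $\epsilon$ on at most
\[
O\Big(\frac1\epsilon\log\frac2\epsilon\,\log\frac2\delta\Big)
\]
scales. The process decides where these scales lie, but the bound on their number does not depend on it. One strategy achieves this for all $\epsilon$ and $\delta$, without knowing the horizon.

We also find the exact limits of such guarantees. The order $\epsilon^{-1}\log(1/\epsilon)$ is optimal already for two objectives. A nonincreasing rate $\rho_j\to0$ can be forced on all large scales by a stationary process if and only if
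\[
\sum_j\frac{\rho_j}{\log(1/\rho_j)}<\infty .
\]
Thus an ergodic process can force a cumulative excess of order $N/(\log N(\log\log N)^a)$ for any $a>0$, but no stationary process can force $N/\log N$. To our knowledge, these are the first bounds against the hindsight-feasible benchmark that hold uniformly over all stationary processes.

Several ingredients come from earlier work. Restarting a learner on windows while moving a Lagrange multiplier slowly is the method of Braverman et al.\ \cite{Brav1}, and is related to \cite{Neely,Liak}. Telescoping a monotone quantity over time scales is the central idea of selective prediction \cite{Drucker,QV1}. Its use by Qiao and Valiant \cite{QV2}, for unconstrained learning on a window chosen by the learner, is the closest to ours. Bounds on fluctuations in place of rates are familiar from upcrossing inequalities \cite{Hochman}. The new steps are a transformation that makes the performance of an arbitrary learning algorithm subadditive, a rule that tunes the window length from the data, and the matching lower bound and integral test.

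\paragraph{Outline} Section~\ref{sec:form} sets up the game and the benchmark. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:alg} presents Algorithm~\ref{alg:msa}, proves the main result (Theorem~\ref{thm:main}), and derives the integral test and asymptotic optimality.

\section{Problem Formulation}
\label{sec:form}

Let $\cX$ be a measurable observation space and $\cY$ a convex Borel subset of a Euclidean space. In round $t$ the player chooses $y_t\in\cY$ as a function of $x_1,\dots,x_{t-1}$ and then sees $x_t$. The player suffers a main loss $u(y_t,x_t)\in\mathbb R$ and a vector of constraint losses $c(y_t,x_t)\in\mathbb R^m$. All losses are measurable, bounded, and convex in $y$. We subtract the thresholds from $c$, so that they become zero, and rescale so that $|u|\le1$ and $\|c\|\le1$ in the Euclidean norm. We write $(s,t]$ for $\{s+1,\dots,t\}$ and $z_+$ for the coordinatewise positive part of $z$. The letter $C$ denotes absolute constants.

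Fix $\lambda_{\max}>0$ and put $\Lambda=\{\lambda\in\mathbb R_+^m:\|\lambda\|\le\lambda_{\max}\}$. As in \cite{UE}, we use the instantaneous Lagrangian
\[
l(y,\lambda,x)=u(y,x)+\langle\lambda,c(y,x)\rangle ,\qquad |l|\le L:=1+\lambda_{\max}.
\]
For a strategy $S$, let $U_N(S)=\sum_{t\le N}u(y_t,x_t)$ and $Q_N(S)=\sum_{t\le N}c(y_t,x_t)$. Its \emph{violation} is $\|Q_N(S)_+\|$, and its \emph{penalized loss} is
\[
F_N(S)=\max_{\lambda\in\Lambda}\sum_{t\le N}l(y_t,\lambda,x_t)=U_N(S)+\lambda_{\max}\|Q_N(S)_+\| .
\]

A \emph{base family} is any family of strategies $(A^\lambda)_{\lambda\in\Lambda}$ whose predictions $A_t^\lambda$ are jointly measurable in $\lambda$ and the observations. One should think of $A^\lambda$ as a single-objective algorithm run on the loss $l(\cdot,\lambda,\cdot)$. The suprema over $\Lambda$ below are universally measurable, which suffices for our purposes.

\begin{defn}[Benchmark and excess]
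The benchmark of a base family is
\[
D_N=\sup_{\lambda\in\Lambda}\sum_{t\le N}l(A^\lambda_t,\lambda,x_t).
\]
The excess of a strategy $S$ on scale $j\ge0$ is
\[
R_j(S)=\max_{2^j\le N\le2^{j+1}}\frac{(F_N(S)-D_N)_+}{N}.
\]
\end{defn}

The excess controls constrained regret. Suppose that, for each $\lambda$, the regret of $A^\lambda$ against a comparator $H$ under the loss $l(\cdot,\lambda,\cdot)$ is at most $\mathrm{Reg}_N(H)$. Then $D_N\le F_N(H)+\mathrm{Reg}_N(H)$. Hence, if $N$ is in scale $j$ and $H$ is \emph{feasible in hindsight}, meaning $Q_N(H)\le0$, then
\begin{equation}
\label{eq:meaning}
\frac{U_N(S)-U_N(H)}N+\lambda_{\max}\frac{\|Q_N(S)_+\|}N\le\frac{\mathrm{Reg}_N(H)}N+R_j(S).
\end{equation}
Here $H$ may be selected after seeing the data, and separately for each $N$. There are three standard choices of base family.
\begin{itemize}
\item For Lipschitz losses and compact $\cY$, online gradient descent \cite{Zink} has regret $O(\sqrt N)$ against all constant predictions. This gives the benchmark of \cite{MTY}.
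\item For a countable set of experts, the Weak Aggregating Algorithm \cite{KV} has regret at most $C_HL\sqrt N$, where $C_H$ depends only on the prior weight of $H$. This is the non-parametric setting of \cite{UE}.
\item In resource allocation, each request is seen before it is served, so $x_{t-1}$ contains the $t$th request. Let $A^\lambda$ minimize the current Lagrangian from the second round on. Its regret is at most $2L$ against \emph{all} sequences of decisions, so (\ref{eq:meaning}) compares $S$ with the offline optimum.
\end{itemize}

Inequality (\ref{eq:meaning}) bounds the regret and the violation jointly. To obtain a vanishing bound on the violation by itself, we use the following condition, which is needed nowhere else.

\begin{defn}[Safe prediction]
A prediction $y_0\in\cY$ is $\kappa$-safe, where $\kappa>0$, if $c_i(y_0,x)\le-\kappa$ for all $i$ and $x$.
\end{defn}

In probabilistic statements the observations come from a stationary process $(X_t)_{-\infty}^\infty$, which need not be ergodic. Our bounds involve the increasing function
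\[
\psi(r)=\frac{r}{\ln(e+1/r)},\qquad\psi(0)=0 .
\]

\section{Optimality of $\psi$}
\label{sec:lower}

All our lower bounds use one problem with two objectives, which we call the \emph{supply problem}. A supply $y$ has quadratic cost and must cover a demand $x$ on average:
\[
\cX=[\tfrac14,\tfrac34],\qquad\cY=[0,1],\qquad u(y,x)=y^2,\qquad c(y,x)=x-y .
\]
The prediction $1$ is $\frac14$-safe. Take any $\lambda_{\max}\ge2$, and let $A^\lambda$ always predict $\min(\lambda/2,1)$, the minimizer of the Lagrangian. Let $\bar x_N$ be the mean of $x_1,\dots,x_N$.

\begin{lemma}[Excess in the supply problem]
\label{lem:supply}
We have $D_N=N\bar x_N^2$, which is the loss of the best constant prediction that is feasible in hindsight. For all predictions $y_1,\dots,y_N$,
\[
F_N-D_N\ge\sum_{t\le N}(y_t-\bar x_N)^2+\tfrac12|Q_N| .
\]
\end{lemma}

\begin{proof}
The quantity $\min_y\{y^2+\lambda(\bar x_N-y)\}$ is at most $\bar x_N^2$, with equality at $\lambda=2\bar x_N\in\Lambda$. This gives $D_N$. Since $\sum_t(y_t-\bar x_N)=-Q_N$,
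\[
F_N-D_N=\sum_{t\le N}(y_t-\bar x_N)^2-2\bar x_NQ_N+\lambda_{\max}(Q_N)_+ .
\]
Now use $\frac12\le2\bar x_N\le\frac32$ and $\lambda_{\max}\ge2$.
\end{proof}

For $\lambda_{\max}=2$, the quantity $F_N-D_N$ is the regret plus twice the violation. The next theorem therefore shows that these two cannot both be small. As in the lower bound of \cite{QV1}, the process fluctuates on many time scales.

\begin{thm}[Optimality of $\psi$]
\label{thm:lower}
There is an absolute constant $c_0>0$ for which the following hold in the supply problem.
\begin{enumerate}
\item[(a)] Let $\rho_5\ge\rho_6\ge\dots\ge0$ and $\sum_j\psi(\rho_j)\le c_0$. There is a stationary ergodic process on which every strategy $S$ satisfies
\[
\Prob\big(R_j(S)\ge\rho_j\big)\ge\tfrac14\qquad\text{for all }j\ge5 .
\]
This holds even if $S$ is shown the entire sequence in advance.
\item[(b)] Let $\rho_j\ge0$ and $\sum_{j\ge5}\rho_j\le c_0$. There is a stationary ergodic process on which $\E[F_N(S)-D_N]\ge\rho_jN$ for all $j\ge5$, all $N$ in scale $j$, and all strategies $S$. Here $S$ sees only the past, but may depend on $N$ and on the law of the process.
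\end{enumerate}
\end{thm}

\begin{proof}
Let $s^{(i)}$ be independent stationary Markov chains on $\{-1,1\}$, where the $i$th chain flips with probability $p_i\in(0,\frac12]$ in each round. For amplitudes with $\sum_i\sigma_i^2\le\frac18$, put
\[
X_t=\frac12+\frac14\sin\Big(\sum_i\sigma_is^{(i)}_t\Big).
\]
The series converges almost surely. A product of mixing processes is mixing, so $X$ is stationary and ergodic. When we single out one chain, we denote it by $s$, its parameters by $p$ and $\sigma$, and the sum of the other terms by $Z_t$. Then $Z$ is stationary and independent of $s$, and
\begin{equation}
\label{eq:split}
4X_t-2=s_t\sin\sigma\cos Z_t+\cos\sigma\sin Z_t,\qquad \E\cos Z_0\ge1-\tfrac12\E Z_0^2\ge\tfrac{15}{16}.
\end{equation}

\emph{(a) Choice of parameters.} Put $j_1=5$. As long as $\rho_{j_i}>0$, define
\[
b_i=\big\lceil\tfrac12\log_2(1/\rho_{j_i})\big\rceil,\quad j_{i+1}=j_i+b_i,\quad p_i=2^{4-j_i},\quad\sigma_i=6000\sqrt{\rho_{j_i}} .
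\]
Chain $i$ will serve the $b_i$ scales $j_i\le j<j_{i+1}$. Scales with $\rho_j=0$ need no argument.

We check that $\sum_i\sigma_i^2\le\frac18$ if $c_0$ is small. The $b_i$ are then positive and nondecreasing, and $4^{-b_i}\le\rho_{j_i}<4^{1-b_i}$. If $b_{i+1}\le2b_i$, then by monotonicity
\[
\rho_{j_{i+1}}\le Cb_i\,\psi(\rho_{j_{i+1}})\le C\sum_{j_i\le j<j_{i+1}}\psi(\rho_j).
\]
The remaining indices, including the first, have distinct values of $b$, so they contribute at most $\sum_{b\ge b_1}4^{1-b}\le6\rho_5$. Thus $\sum_i\rho_{j_i}\le Cc_0+6\psi^{-1}(c_0)$, which tends to zero with $c_0$.

\emph{A statistic that is large.} Fix $i$ and $j_i\le j<j_{i+1}$, and single out chain $i$. Write $n=2^j$ and $\rho=\rho_{j_i}\ge\rho_j$. Then
\begin{equation}
\label{eq:np}
16\le np\le16\rho^{-1/2}.
\end{equation}
In the rest of part (a), sums run over $t\in(n,2n]$. Let $\bar s$ be the mean of $s_t$ on this interval, let $\nu$ be the number of flips inside it, and put $h_t=s_t-\bar s$. Since $\sum h_t=0$, equation (\ref{eq:split}) gives
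\[
T:=\frac1n\sum h_tX_t=\frac{\sin\sigma}4\,\beta+\frac{\cos\sigma}{4n}\sum h_t\sin Z_t,\qquad\beta:=\frac1n\sum(1-\bar ss_t)\cos Z_t .
\]
The weights $1-\bar ss_t$ are nonnegative and have mean $1-\bar s^2$, so $\beta\le1$. Also
\[
\E\bar s^2\le\frac1n\sum_{d\in\mathbb Z}(1-2p)^{|d|}\le\frac1{np}\le\frac1{16}.
\]
By independence, $\E\beta\ge(15/16)^2\ge7/8$. Markov's inequality, applied to $1-\beta$ and to $\nu$, shows that the event $\{\beta\ge\frac12,\ \nu\le4np\}$ has probability at least $\frac12$. The map $s\mapsto-s$ preserves the law and this event, and it changes the sign of the second term of $T$. So with probability at least $\frac14$,
\begin{equation}
\label{eq:large}
\nu\le4np\qquad\text{and}\qquad T\ge\frac{\sin\sigma}8\ge\frac\sigma9>600\sqrt\rho .
\end{equation}

\emph{A small excess would make it small.} Suppose that (\ref{eq:large}) holds and that some sequence of predictions has $R_j\le\rho$. By Lemma~\ref{lem:supply}, $|Q_t|\le4\rho n$ for $n\le t\le2n$, and $\sum(y_t-\bar X_{2n})^2\le2\rho n$. Since $X_t=y_t+Q_t-Q_{t-1}$,
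\[
nT=\sum h_t(y_t-\bar X_{2n})+\sum h_t(Q_t-Q_{t-1}).
\]
The first sum is at most $n\sqrt{2\rho}$, by Cauchy--Schwarz and $\sum h_t^2\le n$. Summation by parts bounds the second by $(2\nu+4)\cdot4\rho n$. With (\ref{eq:np}) we get
\[
T\le\sqrt{2\rho}+36np\rho\le(\sqrt2+576)\sqrt\rho,
\]
contradicting (\ref{eq:large}). Hence on the event (\ref{eq:large}) every sequence of predictions has $R_j>\rho$.

\emph{(b)} Use one chain for each $j\ge5$, with $p_j=2^{-j}$ and $\sigma_j=C_1\sqrt{\rho_j}$. Fix $N$ in scale $j$ and single out chain $j$. Let $\mathcal G$ be generated by all chains up to time $\lfloor N/2\rfloor$, together with any private randomness of the player. Let $\bar s$ be the mean of $s$ on $(0,N]$, and put $\zeta=\bar s-\E[\bar s\mid\mathcal G]$. This is a centered function of $s$ alone.

Given $\mathcal G$, each of the following events has probability bounded below by an absolute constant: there is no further flip up to time $N$; there is exactly one, and it occurs by time $3N/4$. The values of $\bar s$ on these two events differ by at least $\frac12$. So $\E\zeta^2\ge1/C$.

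For $t\le N/2$ the prediction $y_t$ is $\mathcal G$-measurable, and (\ref{eq:split}) gives
\[
\E\big[\zeta(\bar X_N-y_t)\big]=\tfrac14\sin\sigma\cdot\E\cos Z_0\cdot\E\zeta^2 .
\]
By Cauchy--Schwarz, $\E(\bar X_N-y_t)^2\ge\sigma^2/C$. Lemma~\ref{lem:supply} then gives $\E[F_N-D_N]\ge N\sigma^2/C$. Choose $C_1$ large, and then $c_0\le1/(8C_1^2)$.
\end{proof}

Part (b), with a single nonzero $\rho_j$, shows that any prescribed horizon can be made bad by a constant amount. A bound that is uniform over stationary processes must therefore allow exceptional scales whose location depends on the process.

\section{Minimax Subadditive Aggregation}
\label{sec:alg}

We now construct a strategy, \emph{Minimax Subadditive Aggregation} (MSA), that matches Theorem~\ref{thm:lower}(a). The plan is to replace $D_N$ by a subadditive function $W$ of the time interval. By changing the multiplier only between blocks, the player can nearly achieve the sum of $W$ over the blocks. This sum exceeds the value of $W$ on the whole horizon by a nonnegative gap, and stationarity makes the gaps telescope over the scales.

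We use two standard regret bounds.

\begin{lemma}[Regret bounds, {\cite[Theorem 2.2]{CL}} and \cite{Zink}]
\label{lem:tools}
\leavevmode
\begin{enumerate}
\item[(i)] Given $n$ rounds, $q$ experts and a convex loss with values in $[-1,1]$, the suitably tuned exponentially weighted average has regret at most $\sqrt{2n\ln q}$ on every sequence.
\item[(ii)] Let $\|z_i\|\le1$, $\lambda_1=0$ and $\lambda_{i+1}=\Pi_\Lambda(\lambda_i+\eta z_i)$, where $\Pi_\Lambda$ is the Euclidean projection. Then $\sum_{i\le q}\langle\lambda-\lambda_i,z_i\rangle\le\lambda_{\max}^2/(2\eta)+\eta q/2$ for all $\lambda\in\Lambda$.
\end{enumerate}
\end{lemma}

For each $\lambda$ we define $n$-round strategies $M_n^\lambda$ by recursion on $n$. The strategy $M_n^\lambda$ is the exponentially weighted average, for the loss $l(\cdot,\lambda,\cdot)/L$, of the following $n+1$ experts:
\begin{itemize}
\item the strategy $A^\lambda$;
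\item a fixed default prediction $y_0\in\cY$;
\item for each $1\le\tau<n$, the strategy that runs $M^\lambda_\tau$, then forgets all observations and runs $M^\lambda_{n-\tau}$.
\end{itemize}
For an interval $I$, let $g_I(\lambda)$ be the total loss $\sum_{t\in I}l/L$ of a fresh copy of $M^\lambda_{|I|}$ run on $(x_t)_{t\in I}$. Define $W(\emptyset)=0$ and
\[
W(I)=\min_{\mathcal P}\sum_{P\in\mathcal P}\Big(\sup_{\lambda\in\Lambda}g_P(\lambda)+20|P|^{2/3}\Big),
\]
where $\mathcal P$ ranges over the partitions of $I$ into intervals. The value $W(I)$ depends only on the string $(x_t)_{t\in I}$, and not on the position of $I$.

\begin{lemma}[Subadditive benchmark]
\label{lem:W}
For every sequence of observations:
\begin{enumerate}
\item[(i)] $W(I\cup I')\le W(I)+W(I')$ for adjacent intervals, and $-|I|\le W(I)\le21|I|$;
\item[(ii)] $W(0,N]\le D_N/L+22N^{2/3}$;
\item[(iii)] $g_I(\lambda)\le W(I)$ for all $I$ and $\lambda$.
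\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by joining partitions and from $|g_P|\le|P|$. By Lemma~\ref{lem:tools}(i), the regret of $M^\lambda_n$ against each of its experts is at most $\sqrt{2n\ln(n+1)}\le2n^{2/3}$. The expert $A^\lambda$ and the trivial partition give (ii).

For (iii), the experts of the third kind give
\begin{equation}
\label{eq:merge}
g_{I\cup I'}(\lambda)\le g_I(\lambda)+g_{I'}(\lambda)+2|I\cup I'|^{2/3}
\end{equation}
for adjacent intervals. We iterate this in a balanced way, in the spirit of \cite{dBE}. Fix a partition $\mathcal P$ of $I$, and let $P$ be the piece containing a median point of $I$. The parts $I^-$ and $I^+$ of $I$ on its two sides have length at most $|I|/2$. Two applications of (\ref{eq:merge}), with $g_\emptyset=0$, give
\[
g_I\le g_{I^-}+g_P+g_{I^+}+4|I|^{2/3}.
\]
Charge $4|I|^{-1/3}$ to each point of $I$, and recurse on $I^-$ and $I^+$. The intervals that charge a point of a piece $P'$ all contain $P'$, and their lengths at least halve at each step. So the point is charged at most $4|P'|^{-1/3}/(1-2^{-1/3})\le20|P'|^{-1/3}$. Hence
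\[
g_I(\lambda)\le\sum_{P'\in\mathcal P}\big(g_{P'}(\lambda)+20|P'|^{2/3}\big),
\]
and (iii) follows.
\end{proof}

MSA monitors its own performance against $W$. For its predictions $y_t$, put
\[
f(I)=\frac1L\max_{\lambda\in\Lambda}\sum_{t\in I}l(y_t,\lambda,x_t),\qquad\Delta(t)=f(0,t]-W(0,t].
\]
The function $f$ is subadditive, $|f(I)|\le|I|$, and $\Delta(t)$ is known after round $t$. \emph{Epoch} $j\ge0$ consists of the rounds $(n,2n]$, where $n=2^j$. For $n\le t\le2n$, the \emph{level} $k_j(t)$ is the largest integer $k\in[0,j/5]$ such that
\begin{equation}
\label{eq:level}
\Delta(s)\le\Delta(n)+100\cdot2^{-k}n\qquad\text{for all }n\le s\le t .
\end{equation}
The value $k=0$ always qualifies, because $\Delta(s)-\Delta(n)\le n+21n+2n$. The level starts at $\lfloor j/5\rfloor$ and can only decrease during the epoch. A \emph{$k$-block} of epoch $j$ is an interval $(iB,(i+1)B]$ with $i$ an integer and $B=4^{-k}n$.

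\begin{algorithm}[tb]
\caption{Minimax Subadditive Aggregation (MSA)}
\label{alg:msa}
\begin{algorithmic}
\STATE \textbf{Input:} base family $(A^\lambda)$, default prediction $y_0$, $\lambda_{\max}$.
\STATE Play $y_0$ in round $1$.
\FOR{$j=0,1,2,\dots$, with $n=2^j$, and $t=n+1,\dots,2n$}
\STATE Set $k=k_j(t-1)$, $B=4^{-k}n$ and $\eta=2^{-k}\lambda_{\max}$.
\STATE If $t=n+1$ or $k$ has changed, begin a new \emph{phase}: set $\lambda=0$ and discard any running copy.
\STATE If $B$ divides $t-1$, start a fresh copy of $M^\lambda_B$.
\STATE Play the prediction of the running copy, or $y_0$ if there is none. Observe $x_t$.
\STATE If the copy has completed its $B$ rounds, set $\lambda\leftarrow\Pi_\Lambda(\lambda+\eta\bar c)$, where $\bar c$ is the mean constraint loss of these rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The performance of MSA is described by
\[
\xi_j=2^{-k_j(2^{j+1})}\in[2^{-j/5},1],\qquad r_j=125\sum_{i=0}^j2^{i-j}\xi_i .
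\]
For $0\le k\le j/5$ and $n=2^j$, define the \emph{gap}
\[
G_{j,k}=\frac1n\Big(\sum_{I\subseteq(0,2n]}W(I)-W(0,2n]\Big),
\]
where $I$ runs over the $k$-blocks of epoch $j$. By subadditivity, $G_{j,k}$ is nonnegative and nondecreasing in $k$. Three lemmas precede the main theorem. The first shows that the level drops only when the gap is large.

\begin{lemma}[Self-tuning]
\label{lem:tune}
Let $0\le k\le j/5$. On every sequence, $G_{j,k}\le2^{-k}$ implies $\xi_j\le2^{-k}$. Consequently, $\xi_j\le2^{-k}+2G_{j,k}$ always holds.
\end{lemma}

\begin{proof}
Let $n=2^j$ and $B=4^{-k}n$. Sums over $I$ run over $k$-blocks. For $0\le s\le t\le2n$, Lemma~\ref{lem:W}(i) gives
\[
W(0,s]\le\sum_{I\subseteq(0,s]}W(I)+21B,\qquad W(0,2n]\le W(0,t]+\sum_{I\subseteq(t,2n]}W(I)+21B .
\]
At most two blocks of $(0,2n]$ lie in none of $(0,s]$, $(s,t]$ and $(t,2n]$, and each has $W\ge-B$. Therefore
\begin{equation}
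\label{eq:prefix}
W(0,s]+\sum_{I\subseteq(s,t]}W(I)-W(0,t]\le nG_{j,k}+44B .
\end{equation}

Assume $G_{j,k}\le2^{-k}$, and suppose that $t\in(n,2n]$ is the first time with $k_j(t)<k$. If $k=\lfloor j/5\rfloor$, let $s=n$. Otherwise let $s<t$ be the last time with $k_j(s)>k$. In both cases
\begin{equation}
\label{eq:anchor}
\Delta(s)\le\Delta(n)+50\cdot2^{-k}n .
\end{equation}
The rounds of $(s,t]$, except possibly the first, form an initial part of a phase at level $k$. This part may be empty. Let $I_1,\dots,I_q$ be the blocks completed in it, with multipliers $\lambda_1,\dots,\lambda_q$. Then $q\le4^k$. These blocks cover all but at most $2B$ rounds of $(s,t]$, and they include all the $k$-blocks in $(s,t]$ except possibly one.

For every $\lambda\in\Lambda$, Lemma~\ref{lem:tools}(ii) and Lemma~\ref{lem:W}(iii) give
\[
\frac1L\sum_{i\le q}\sum_{\tau\in I_i}l(y_\tau,\lambda,x_\tau)\le\sum_{i\le q}g_{I_i}(\lambda_i)+\frac{B\lambda_{\max}2^k}L\le\sum_{i\le q}W(I_i)+2^{-k}n .
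\]
Hence $f(s,t]\le\sum_{I\subseteq(s,t]}W(I)+3B+2^{-k}n$. By subadditivity of $f$ and (\ref{eq:prefix}),
\[
\Delta(t)\le\Delta(s)+nG_{j,k}+47B+2^{-k}n\le\Delta(s)+49\cdot2^{-k}n .
\]
Together with (\ref{eq:anchor}) and $k_j(t-1)\ge k$, this shows that (\ref{eq:level}) still holds at time $t$. This contradiction proves the first claim.

For the second, suppose $\xi_j=2^{-a}$ with $a<k$. The first claim, at level $a+1$, gives $G_{j,k}\ge G_{j,a+1}>2^{-a-1}=\xi_j/2$.
\end{proof}

The next lemma says that large gaps occur on few scales. Its proof combines the stopping argument of John and Nirenberg \cite{JN}, the standard device of two shifted dyadic grids, and Calder\'on's transference \cite{Cal}.

\begin{lemma}[Few large gaps]
\label{lem:few}
For every stationary process, every integer $k\ge0$ and every $p\ge1$,
\[
\big\|\#\{j:\xi_j>2^{-k}\}\big\|_{L^p}\le Cp\,(k+1)2^k .
\]
\end{lemma}

\begin{proof}
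First fix a two-sided sequence of observations. Consider two nested grids of \emph{cells} $(o_i+z2^i,\,o_i+(z+1)2^i]$, with $z\in\mathbb Z$ and $i\ge0$. In the first grid $o_i=0$, and in the second $3o_i\equiv1\pmod{2^i}$. Endpoints of cells of length $2^i$ from different grids are at least $(2^i-1)/3$ apart. So for $n=2^j$, every interval of length $2n$ lies in a cell of length $8n$ of one of the grids.

Put $d=3k+11$. For a cell $K$ with $|K|\ge2^d$, let
\[
\Gamma(K)=\sum_{K'}W(K')-W(K)\ge0,
\]
where $K'$ runs over the subcells of length $2^{-d}|K|$. Call $K$ \emph{bad} if $\Gamma(K)>2^{-k-4}|K|$.

\emph{Few points lie in many bad cells.} Fix a cell $K_0$, and let $w_i$ be the sum of $W$ over its subcells of length $2^i$. The $w_i$ are nonincreasing and lie in $[-|K_0|,21|K_0|]$. Thus
\[
\sum_{K\subseteq K_0}\Gamma(K)=\sum_{i\ge d}(w_{i-d}-w_i)\le22d|K_0| .
\]
So the bad subcells of $K_0$ have total length at most $\mu|K_0|$, where $\mu=352\,d\,2^k$.

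Define the rank of a bad subcell of $K_0$ as the number of bad subcells of $K_0$ that contain it. By the last bound, the cells of rank $2\mu$ cover at most half of $K_0$. The same bound, applied inside a cell of rank $2\mu a$, shows that the cells of rank $2\mu(a+1)$ cover at most half of that cell. Hence, for each integer $a\ge1$, at most a fraction $2^{-a}$ of the points of $K_0$ lie in $2\mu a$ or more bad subcells.

\emph{A large gap produces a bad cell.} Let $G_{j,k}(t)$ be the gap of the sequence $x_{t+1},x_{t+2},\dots$. Suppose that $j\ge5k+11$ and $G_{j,k}(t)>2^{-k}$. Take a cell $K\supseteq(t,t+2n]$ of length $8n$. Partition $K$ into the $2\cdot4^k$ shifted blocks and the at most two remaining intervals, and call this partition $\mathcal P$. By subadditivity,
\[
nG_{j,k}(t)\le\sum_{P\in\mathcal P}W(P)-W(K).
\]
Now refine $\mathcal P$ by the subcells of length $2^{-d}|K|$. At most $3\cdot4^k$ of these subcells are cut by $\mathcal P$. For each of them, the sum of $W$ over its fragments exceeds its own value of $W$ by at most $22$ times its length. Therefore
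\[
nG_{j,k}(t)\le\Gamma(K)+3\cdot4^k\cdot22\cdot2^{-d}\cdot8n\le\Gamma(K)+2^{-k-1}n,
\]
and $K$ is bad.

\emph{Transference.} Let $\nu_J(t)$ be the number of $j\in[5k+11,J]$ with $G_{j,k}(t)>2^{-k}$. If $\nu_J(t)\ge4\mu a$, then in one of the grids the point $t+1$ lies in at least $2\mu a$ bad cells of length at most $2^{J+3}$. So, for every sequence, the set of such $t$ has upper density at most $2^{1-a}$.

For a stationary process all the $\nu_J(t)$ have the same law. Averaging over $t$ gives $\Prob(\nu_J(0)\ge4\mu a)\le2^{1-a}$, and the same bound holds for $J=\infty$ by monotonicity. Thus $\|\nu_\infty(0)\|_{L^p}\le Cp\mu$. By Lemma~\ref{lem:tune}, $\#\{j:\xi_j>2^{-k}\}\le5k+11+\nu_\infty(0)$.
\end{proof}

The last lemma is a drift argument of the kind used for virtual queues \cite{Neely,YNW}.

\begin{lemma}[Violation in a phase]
\label{lem:safe}
Suppose that $y_0$ is $\kappa$-safe and $\lambda_{\max}\ge8/\kappa$. If $I$ is an initial part of a phase at level $k$ in epoch $j$, then
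\[
\Big\|\Big(\sum_{t\in I}c(y_t,x_t)\Big)_+\Big\|\le2L\,2^{j-k}.
\]
\end{lemma}

\begin{proof}
Let $n=2^j$. If $2^k<2L$, the claim follows from $|I|\le n$. So assume $2^k\ge2L$. Then $\eta\le\frac12$, and $B\ge8^k\ge8L^3$ because $j\ge5k$.

Consider a completed block with multiplier $\lambda$. Comparing $M^\lambda_B$ with its expert $y_0$, and using $|u|\le1$, we get
\[
\langle\lambda,\bar c\rangle\le2-\kappa\|\lambda\|+2LB^{-1/3}\le3-\kappa\|\lambda\| .
\]
If $\|\lambda\|\ge\lambda_{\max}/2$, this gives $\|\lambda+\eta\bar c\|^2\le\|\lambda\|^2-2\eta+\eta^2\le\lambda_{\max}^2$. Otherwise $\|\lambda+\eta\bar c\|\le\lambda_{\max}$, because $\eta\le\lambda_{\max}/2$. So the update is always $\lambda\leftarrow(\lambda+\eta\bar c)_+$.

It follows that $\eta$ times the sum of the vectors $\bar c$ is coordinatewise at most the current multiplier. The completed blocks therefore have violation at most $B\lambda_{\max}/\eta=2^{-k}n$. At most $2B$ other rounds belong to $I$. The total is at most $3\cdot2^{-k}n$, and $L\ge9$ since $\kappa\le1$.
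\end{proof}

\begin{thm}[Finite-sample optimality of MSA]
\label{thm:main}
For every base family and every sequence of observations,
\[
R_j(\mathrm{MSA})\le Lr_j\qquad\text{for all }j\ge0 .
\]
If $y_0$ is $\kappa$-safe and $\lambda_{\max}\ge8/\kappa$, then also $\|Q_N(\mathrm{MSA})_+\|\le Lr_jN$ for all $N$ in scale $j$. Moreover, there is an absolute constant $C$ such that for every stationary process:
\begin{enumerate}
\item[(a)] for all $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\#\{j\ge0:r_j>\epsilon\}\le\frac C\epsilon\ln\frac2\epsilon\,\ln\frac2\delta;
\]
\item[(b)] $\displaystyle\sum_{j\ge0}\psi(\E r_j)\le C$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $\Delta(1)\le0$. Adding (\ref{eq:level}) over the epochs gives $\Delta(N)\le100\sum_{i\le j}2^i\xi_i$ for $N$ in scale $j$. By Lemma~\ref{lem:W}(ii) and $N^{-1/3}\le2^{-j/5}\le\xi_j$,
\[
\frac{F_N-D_N}{LN}\le\frac{\Delta(N)}N+22N^{-1/3}\le r_j .
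\]
The phases of epoch $i$ have distinct levels $k$, all with $2^{-k}\le\xi_i$. In the safe case, Lemma~\ref{lem:safe} and subadditivity of $z\mapsto\|z_+\|$ thus bound the violation by $4L\sum_{i\le j}2^i\xi_i\le Lr_jN$.

\emph{(a)} By Lemma~\ref{lem:few}, the count $\#\{j:\xi_j>\theta\}$ has $L^p$ norm at most $Cp\,\theta^{-1}\ln(2/\theta)$ for $\theta\in(0,1)$. It vanishes for $\theta\ge1$. Since $\sum_{s\ge0}2^{-s/2}<4$, the inequality $r_j>\epsilon$ implies that $\xi_{j-s}>2^{s/2}\epsilon/500$ for some $0\le s\le j$. Summing over $s$, Minkowski's inequality gives
\[
\big\|\#\{j:r_j>\epsilon\}\big\|_{L^p}\le\frac{Cp}\epsilon\ln\frac2\epsilon .
\]
Apply Markov's inequality with $p=\ln(e/\delta)$.

\emph{(b)} Let $a_i=2^{-i}\,\E W(0,2^i]$. By stationarity and Lemma~\ref{lem:W}(i), the $a_i$ are nonincreasing and lie in $[-1,21]$, and
\[
\E G_{i,k}=2(a_{i-2k}-a_{i+1}).
\]
Let $0\le k\le j/6$. For $j-k\le i\le j$ we have $k\le i/5$, so Lemma~\ref{lem:tune} gives $\E\xi_i\le2^{-k}+4(a_{j-3k}-a_{j+1})$. For smaller $i$ we use $\xi_i\le1$. This yields
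\begin{equation}
\label{eq:Er}
\E r_j\le375\cdot2^{-k}+1000\,(a_{j-3k}-a_{j+1}).
\end{equation}

Let $q_j$ be the least integer with $750\cdot2^{-q_j}\le\E r_j$. Since $0<r_j\le250$, it exists and is at least $2$. Also $\E r_j<1500\cdot2^{-q_j}$, so
\[
\psi(\E r_j)\le C\,2^{-q_j}/q_j .
\]
The indices with $q_j>j/6$ contribute at most $C\sum_j2^{-j/6}\le C$. To every other index $j$ attach the window $[j-3q_j,j]$, and call $q_j$ its size. By (\ref{eq:Er}) with $k=q_j$,
\begin{equation}
\label{eq:drop}
a_{j-3q_j}-a_{j+1}\ge\tfrac38\,2^{-q_j}.
\end{equation}

Take any finite set of these windows. Go through them in order of increasing size, and select a window if it is disjoint from all those selected before. The total decrease of $(a_i)$ is at most $22$, so (\ref{eq:drop}) gives $\sum_{\text{selected}}2^{-q_j}\le59$.

Every window of size $q$ meets a selected window of some size $q'\le q$. A given window of size $q'\le q$ meets at most $3q+3q'+1\le7q$ windows of size $q$. Therefore
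\[
\sum_j\frac{2^{-q_j}}{q_j}\le\sum_{j\text{ selected}}\ \sum_{q\ge q_j}7q\cdot\frac{2^{-q}}q=14\sum_{j\text{ selected}}2^{-q_j}\le14\cdot59 .
\]
The finite set was arbitrary, so (b) follows.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:main} match in three senses.

\begin{corr}[Exact rates]
\label{cor:rates}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{Integral test.} Let $\rho_j>0$ be nonincreasing. If $\sum_j\psi(\rho_j)=\infty$, then for every problem and every stationary process,
\[
\liminf_{j\to\infty}\E R_j(\mathrm{MSA})/\rho_j=0 .
\]
If $\sum_j\psi(\rho_j)<\infty$, then there is a stationary ergodic process for the supply problem on which every strategy has $\E R_j\ge\rho_j$ for all large $j$.
\item[(ii)] \emph{Number of exceptional scales.} Fix $\lambda_{\max}\ge2$. For the worst problem, the minimax value of $\E\,\#\{j:R_j>\epsilon\}$ over stationary processes is $\Theta(\epsilon^{-1}\ln(1/\epsilon))$ as $\epsilon\to0$.
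\item[(iii)] \emph{Average over scales.} In the same sense, the minimax value of $\frac1J\sum_{j<J}\E R_j$ is $\Theta(\ln J/J)$. For horizons up to $N=2^J$, this is $\Theta(\ln\ln N/\ln N)$.
\end{enumerate}
\end{corr}

\begin{proof}
(i) For each fixed $a>0$, the ratio $\psi(ar)/\psi(r)$ is bounded above and below by positive constants. If the limit inferior were positive, Theorem~\ref{thm:main}(b) would thus make $\sum_j\psi(\rho_j)$ finite. Conversely, suppose this sum is finite. By dominated convergence, $\sum_j\psi(\min(4\rho_j,\theta))\le c_0$ for some $\theta>0$. Apply Theorem~\ref{thm:lower}(a) to the sequence $\min(4\rho_j,\theta)$, which equals $4\rho_j$ for large $j$.

(ii) The upper bound follows by integrating Theorem~\ref{thm:main}(a). For the lower bound, apply Theorem~\ref{thm:lower}(a) with $\rho_j=2\epsilon$ for the first $\lfloor c_0/\psi(2\epsilon)\rfloor$ indices and $\rho_j=0$ afterwards.

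(iii) For the upper bound, use $r\le1/J+\psi(r)\ln(e+J)$ and Theorem~\ref{thm:main}(b). For the lower bound, take $\rho_j=a\ln J/J$ for $5\le j<J$ and $\rho_j=0$ afterwards, with a small absolute constant $a>0$.
\end{proof}

Finally, we return to the asymptotic problem of \cite{UE}. Let $\cX$ be a compact metric space, let $\cY$ be compact, and let $u$ and $c$ be continuous. Take a countable set of finite-memory experts that contains, for each $k$, a uniformly dense set of continuous maps $\cX^k\to\cY$. Let $A^\lambda$ be the Weak Aggregating Algorithm over these experts. Call a strategy \emph{bounded} if $\|(Q_N)_+\|/N\to0$ almost surely; this is the $\gamma$-boundedness of \cite{UE}. Put
\[
\varphi(\lambda)=\E\min_{y\in\cY}\E\big[l(y,\lambda,X_0)\mid X_{-1},X_{-2},\dots\big].
\]

\begin{corr}[Universality]
\label{cor:univ}
Let the process be stationary and ergodic. Suppose that $\varphi$ attains its maximum $V$ over $\mathbb R^m_+$ at a point $\lambda^*$ with $\|\lambda^*\|<\lambda_{\max}$. Then every bounded strategy has $\liminf U_N/N\ge V$ almost surely. MSA is bounded, and $U_N(\mathrm{MSA})/N\to V$ almost surely.
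\end{corr}

\begin{proof}
Condition each round on the infinite past. The strong law for bounded martingale differences and the ergodic theorem give Algoet's bound \cite{Algoet}: for every strategy,
\begin{equation}
\label{eq:algoet}
\liminf_{N\to\infty}\frac{U_N+\langle\lambda^*,Q_N\rangle}N\ge\varphi(\lambda^*)=V\quad\text{a.s.}
\end{equation}
Since $\lambda^*\ge0$, this proves the first claim.

A measurable minimizer in the definition of $\varphi(\lambda)$ can be approximated in $L^1$ by the experts. So $\varphi(\lambda)$ is the infimum of their expected Lagrangian losses. These are $1$-Lipschitz in $\lambda$, so for each $\epsilon>0$ finitely many experts achieve the infimum to within $\epsilon$ on all of $\Lambda$. The regret bound of $A^\lambda$ and the ergodic theorem for these experts give $\limsup D_N/N\le V$ almost surely.

By Theorem~\ref{thm:main}(a), $r_j\to0$ almost surely. Hence MSA has $\limsup F_N/N\le V$. Now
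\[
F_N-U_N-\langle\lambda^*,Q_N\rangle\ge(\lambda_{\max}-\|\lambda^*\|)\,\|(Q_N)_+\| ,
\]
so (\ref{eq:algoet}) shows that MSA is bounded. Since $U_N\le F_N$, the last claim follows from the first.
\end{proof}

The value $V$ can differ from the value $\mathcal V^*$ of \cite{UE}, which imposes the constraint conditionally on each past. They agree when the optimal conditional multiplier is not random. Otherwise a bounded strategy may beat $\mathcal V^*$ by moving its budget between pasts. For example, let the demand in the supply problem alternate between $\frac14$ and $\frac34$ with a random phase. Then $\mathcal V^*=5/16$, while the constant prediction $\frac12$ is bounded and has loss $V=1/4$. So the uniqueness assumption on the multiplier behind \cite[Theorem~1]{UE} should be read as including non-randomness. None of our proofs uses that theorem.

\section{Concluding Remarks}

We showed that, under stationarity alone, single-objective regret bounds carry over to several objectives outside a bounded number of time scales. We determined that number up to a constant factor, and characterized the rates that a stationary process can force. The bounds compare the player with a hindsight benchmark on the observed sample. They are not rates of convergence to the limit $V$, which can be approached arbitrarily slowly.

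The results also apply to individual sequences. Any finite sequence, read cyclically from a uniformly random position, is a stationary process. So even for adversarial data, the obstruction of \cite{MTY} can cost more than $\epsilon$ on only $O(\epsilon^{-1}\log(1/\epsilon))$ scales, on average over the starting time.

Three questions remain. First, our exact results concern strategies that do not know the horizon, as in \cite{UE}. When the horizon is known, Theorems~\ref{thm:lower}(b) and~\ref{thm:main}(b) place the number of scales with expected excess above $\epsilon$ between the orders $\epsilon^{-1}$ and $\epsilon^{-1}\log(1/\epsilon)$, and we have not closed this gap. Second, MSA evaluates suprema over $\Lambda$ of functions that need not be concave, and we make no claim of computational efficiency. Third, both the strategies $M^\lambda_n$ and the monitoring of $W$ use full information. We do not know whether the same integral test holds with bandit feedback.

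\begin{thebibliography}{99}

\bibitem{Algoet}
P.H. Algoet. The strong law of large numbers for sequential decisions under uncertainty. \emph{IEEE Transactions on Information Theory}, 40(3):609--633, 1994.

\bibitem{BLM}
S.~Balseiro, H.~Lu, and V.~Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 71(1), 2023.

\bibitem{Brav1}
M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, and E.~Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

\bibitem{Brav2}
M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, and E.~Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

\bibitem{dBE}
N.G. de~Bruijn and P.~Erd\H{o}s. Some linear and some quadratic recursion formulas II. \emph{Indagationes Mathematicae}, 14, 1952.

\bibitem{Cal}
A.P. Calder\'on. Ergodic theory and translation-invariant operators. \emph{Proceedings of the National Academy of Sciences}, 59, 1968.

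\bibitem{CL}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{Drucker}
A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5(3), 2013.

\bibitem{Hochman}
M.~Hochman. Upcrossing inequalities for stationary sequences and applications. \emph{The Annals of Probability}, 37(6), 2009.

\bibitem{JN}
F.~John and L.~Nirenberg. On functions of bounded mean oscillation. \emph{Communications on Pure and Applied Mathematics}, 14, 1961.

\bibitem{KV}
Y.~Kalnishkan and M.~Vyugin. The weak aggregating algorithm and weak mixability. In \emph{Conference on Learning Theory}, 2005.

\bibitem{Liak}
N.~Liakopoulos, A.~Destounis, G.~Paschos, T.~Spyropoulos, and P.~Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. In \emph{International Conference on Machine Learning}, 2019.

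\bibitem{MYJ}
M.~Mahdavi, T.~Yang, and R.~Jin. Stochastic convex optimization with multiple objectives. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{MTY}
S.~Mannor, J.N. Tsitsiklis, and J.Y. Yu. Online learning with sample path constraints. \emph{Journal of Machine Learning Research}, 10:569--590, 2009.

\bibitem{Neely}
M.J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. In \emph{IEEE Conference on Decision and Control}, 2010.

\bibitem{QV1}
M.~Qiao and G.~Valiant. A theory of selective prediction. In \emph{Conference on Learning Theory}, 2019.

\bibitem{QV2}
M.~Qiao and G.~Valiant. Exponential weights algorithms for selective learning. In \emph{Conference on Learning Theory}, 2021.

\bibitem{UE}
G.~Uziel and R.~El-Yaniv. Multi-objective non-parametric sequential prediction. In \emph{Advances in Neural Information Processing Systems}, 2017. Theorem numbers refer to the arXiv version of March 2017.

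\bibitem{YNW}
H.~Yu, M.J. Neely, and X.~Wei. Online convex optimization with stochastic constraints. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{YLL}
K.~Yu, J.~Lee, and D.~Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

\bibitem{Zink}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{International Conference on Machine Learning}, 2003.

\end{thebibliography}
\end{document}
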